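# The Exact Smoothness Threshold for Efficient Prediction on DAGs and Regression Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When responses are predicted from context variables along a known graph, its conditional independences promise a smaller variance than that of the direct average. We determine when this promise can be kept nonparametrically. The variables are of mixed type with compact range, their joint density is positive and $\beta$-Hölder, and the law of the context is unrestricted. The prediction is the mean of a bounded function of the targets, given that the context lies in a fixed set of positive probability.

For every DAG and every set of targets, the semiparametric information bound is uniformly attainable for all such predictions if and only if $\beta>q/4$. Here $q$ is the largest number of continuous coordinates shared by the families of two relevant vertices, neither of which screens off the other. Thus the threshold depends on the overlaps of the local regressions, however many regressors they have. For $\beta<q/4$, there is a prediction for which every estimator misses the bound at a residual set of fixed distributions. An analogous threshold is proved for regression graphs, including those not equivalent to a DAG, when all responses are targets.

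*Keywords:* graphical models, iterated conditional expectation, semiparametric efficiency, Hölder smoothness, higher-order bias correction

## 1. Introduction

A regression graph [1] arranges random variables into chain components $C_1,\dots,C_\ell$. The last component holds the context variables, and the others hold responses. Arrows lead from higher to lower indices, while dashed lines join responses within a component. A graph with arrows only is a DAG (Directed Acyclic Graph). The *family* of a vertex consists of the vertex and its parents. Throughout, the law of the context is unrestricted, so its graph is complete.

Baranyi and Bolla [2] proposed the ICE (Iterated Conditional Expectation) algorithm, which predicts targets from the context by chaining nonparametric smoothers fitted to a complete training sample. They study its convergence to the composition of the true regression functions. Consistency, however, does not explain why the graph should be used. A target can be regressed directly on the context, and a composition of nonlinear regression functions need not even be its conditional mean. A statistical reason for using the intermediate variables is a smaller variance, as Cox [3] observed for linear regressions.

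The largest possible reduction is given by the semiparametric information bound. For DAGs, such bounds and their graphical structure are described in [4, 5]. Tangent spaces of more general graphical models are studied in [6, 7]. Information bounds can be unattainable [8, 9], so the question remains: *when can a nonparametric method realize the whole gain offered by the graph?*

We answer it for positive $\beta$-Hölder densities on compact sample spaces and for fixed context cells, such as single values of a categorical context. For a DAG with any set of targets, all these predictions can be estimated efficiently exactly when $\beta>q/4$, where $q$ is the overlap dimension defined in (6). This is Theorem 3.1. Theorem 3.2 gives the corresponding statement for regression graphs with all responses as targets.

In the earlier literature, the conditions involve the number $d$ of regressors. The usual $n^{-1/4}$ requirement on estimated regression functions amounts to $\beta>d/2$. The threshold $d/4$ is known for integral functionals of a density [10], and for bilinear functionals of two regressions by the work of Robins and coauthors [11, 12, 13], which is the closest to ours. For a categorical context acting on a target through $m$ parallel scalar mediators, these conditions read $\beta>m/2$ and $\beta>m/4$. We show that the threshold is $1/4$ for every $m$.

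Two of our tools are borrowed: truncated multiresolution estimates of multilinear functionals [14, 15], and random signs on small cubes for lower bounds [10, 12]. The new steps are a recursive expansion along the graph in which any two unknown factors share at most $q$ coordinates, a grouping of the regressions that makes this expansion possible, and the proof that every pair counted in $q$ is an actual obstruction.

Section 2 describes the estimator. Section 3 proves the thresholds for DAGs and for regression graphs. Section 4 evaluates them on examples, and Section 5 discusses their scope. Appendices A and B contain the material on tangent spaces and multilinear functionals.

## 2. Description of the corrected algorithm

Let $V$ be the vertex set of the known graph $G$, labeled so that $j\to i$ implies $i<j$. The sample space of $X_v$ is the product of $[0,1]^{d_v}$ and a finite set, and has at least two points. Put $d(U)=\sum_{v\in U}d_v$, so categorical variables have dimension zero. Densities and integrals refer to the uniform probability measure $\lambda$. We write $p_U$ for the marginal density of $X_U$, and $\mathbb E_U$ for conditional expectation given $X_U$.

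Let $\mathrm{fa}(A)=A\cup\mathrm{pa}(A)$. A set is *ancestral* if it contains the parents of its members, and $\mathrm{An}(U)$ is the smallest ancestral set containing $U$. A nonempty set is *connected* if it is connected by dashed lines. The *districts* of $U$ are its maximal connected subsets, and they form the collection $\mathcal D(U)$. In a DAG they are single vertices.

For connected $A$, put $k_A=p(x_A\mid x_{\mathrm{pa}(A)})$. A positive density is Markov with respect to $G$ (see [1, 16]) if

$$p_W=\prod_{A\in\mathcal D(W)}k_A\qquad\text{for every ancestral }W. \tag{1}$$

Fix $\beta>0$ and $L>1$. Let $\|\cdot\|_\beta$ be the usual Hölder norm in the continuous coordinates, based on derivatives up to order $\lceil\beta\rceil-1$ and maximized over the discrete coordinates. Our model, with the topology of this norm, is

$$\mathcal M=\{p \text{ a Markov density}:\ \|p\|_\beta<L,\ \min p>1/L\}.$$

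It is an open subset of a complete metric space. Hence its *residual* subsets, the complements of countable unions of nowhere dense sets, are dense.

The context $C$ has no parents outside itself and is complete. We draw it with arrows in a DAG and with dashed lines in a regression graph. Let $Y\subseteq V\setminus C$ be the set of targets, and put $R=C\cup Y$. For a bounded measurable $\varphi$ and a set $B$ of context values with $\lambda(B)>0$, define

$$\theta(P)=\mathbb E[\varphi(X_Y)\mid X_C\in B],\qquad \psi=\frac{\mathbb 1_B(\varphi-\theta)}{P(X_C\in B)}. \tag{2}$$

We observe $n$ independent copies of $X_V$. The direct average of $\varphi$ over the observations with $X_C\in B$ has asymptotic variance $\mathbb E\psi^2/n$.

Let $\mathcal T$ be the tangent space at $P$, that is, the closure in $L^2(P)$ of the scores of sup-norm differentiable curves of Markov densities. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. The information bound is $\sigma^2(P)=\mathbb E(\Pi\psi)^2$. An estimator is *efficient* on an open set $\mathcal U\subseteq\mathcal M$ if

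$$\sup_{P\in\mathcal U}\sqrt n\,|\mathbb E\hat\theta_n-\theta|\to0,\qquad 
\limsup_{n\to\infty}\,\sup_{P\in\mathcal U}\big\{n\mathbb E(\hat\theta_n-\theta)^2-\sigma^2(P)\big\}\le0. \tag{3}$$

If $W$ is ancestral and its district $A$ has no child in $W$, then $X_A$ and $X_{W\setminus A}$ are independent given $X_{\mathrm{pa}(A)}$. Therefore

$$\Gamma_{W,A}=\mathbb E_W-\mathbb E_{W\setminus A}-\mathbb E_{\mathrm{fa}(A)}+\mathbb E_{\mathrm{pa}(A)} \tag{4}$$

is an orthogonal projection. Its range is orthogonal to the functions of $X_{W\setminus A}$ and to those of $X_{\mathrm{fa}(A)}$.

The algorithm has four steps.

1. Form a histogram with cells of side about $n^{-\gamma_0}$ from the first $\lceil\sqrt n\rceil$ observations, where $\gamma_0>0$ is small. From a countable sup-norm dense subset of $\mathcal M$, choose a *pilot* $\hat p$ whose sup distance from the histogram is within $1/n$ of the infimum.
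2. For $h=\mathbb 1_B\varphi$ and $h=\mathbb 1_B$, compute $g=\hat{\mathcal G}h$. The operator $\mathcal G$ is defined below, and a hat means that its conditional expectations are taken under $\hat p$.
3. Put $\hat\mu(h)=\mathbb P_n(h-g)+\hat D$. Here $\mathbb P_n$ averages over the remaining observations, and $\hat D$ is the estimate of $\mathbb E g$ constructed in Lemma 3.2.
4. Return $\hat\theta_n=\hat\mu(\mathbb 1_B\varphi)/\hat\mu(\mathbb 1_B)$, after clipping the numerator at $\pm(\|\varphi\|_\infty+1)$ and the denominator to $[\lambda(B)/(2L),2]$.

By Hölder continuity and Hoeffding's inequality, there is a $\gamma>0$ such that $\|\hat p-p\|_\infty\le\varepsilon:=n^{-\gamma}$ with probability $1-O(n^{-2})$, uniformly on $\mathcal M$. We then call the pilot *good*.

### 2.1. The algorithm on a DAG

The scores of different conditional densities $k_v$ are orthogonal, so $\Pi=\sum_v(\mathbb E_{\mathrm{fa}(v)}-\mathbb E_{\mathrm{pa}(v)})$; see [4]. For a function $h$ of $X_R$, the terms with $v\notin\mathrm{An}(R)$ vanish. With $W_v=\{u\in\mathrm{An}(R):u\ge v\}$, telescoping gives

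$$\mathcal Gh:=\sum_{v\in\mathrm{An}(R)}\Gamma_{W_v,v}h=h-\mathbb Eh-\Pi h. \tag{5}$$

The *moral graph* of an ancestral set joins two vertices whenever they lie in the family of one of its members. For $u,v\in\mathrm{An}(R)$, we say that $v$ *screens off* $u$, and write $u\prec v$, if every path from $\mathrm{fa}(u)$ to $R$ in the moral graph of $\mathrm{An}(R)$ meets $\mathrm{pa}(v)$. Paths of length zero are included. The *overlap dimension* is

$$q(G,R)=\max\{d(\mathrm{fa}(u)\cap\mathrm{fa}(v)):\ u\ne v\in\mathrm{An}(R),\ u\not\prec v,\ v\not\prec u\}. \tag{6}$$

An empty maximum is zero. For $R=V$, the relation $u\prec v$ simply means $\mathrm{fa}(u)\subsetneq\mathrm{fa}(v)$.

### 2.2. The algorithm on a regression graph

Let $\bar\Gamma$ be the average of the finitely many projections (4). Put

$$\Lambda=\mathrm{Id}-\bar\Gamma,\qquad \mathcal G=\mathrm{Id}-\Lambda^{j_n},\qquad j_n=\lfloor\log\log n\rfloor.$$

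As in the ACE algorithm [17], a projection is thus approximated by repeating conditional expectations.

The overlap dimension $q(G)$ is the maximum of $d(\mathrm{fa}(A)\cap\mathrm{fa}(A'))$ over districts $A,A'$ of a common ancestral set such that neither family contains the other. For a DAG, $q(G)=q(G,V)$.

## 3. Efficiency of the corrected algorithm

### 3.1. Preparation

#### 3.1.1. When the overlaps are small

Fix an integer $q\ge0$. For a group $H$ of districts of an ancestral set $W$, let $\mathrm{fa}(H)$ be the union of their families, and let $k_H=\prod_{A\in H}k_A$. A partition of $\mathcal D(W)$ into groups is *thin* if $d(\mathrm{fa}(H)\cap\mathrm{fa}(H'))\le q$ for any two different groups.

**Lemma 3.1.** *Suppose that $\mathcal D(W)$ carries a strict partial order $\prec$ and sets $\mathrm{cl}(A)\supseteq\mathrm{fa}(A)$ such that*

*(i) $A\prec A'$ implies $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$;*

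*(ii) for distinct incomparable $A,A'$, we have $\mathrm{fa}(A)\cap\mathrm{cl}(A')\subseteq\mathrm{fa}(A')$ and $d(\mathrm{fa}(A)\cap\mathrm{fa}(A'))\le q$.*

*Then there is a thin partition in which every group has a greatest element.*

*Proof.* Start from singletons, and merge two groups whenever their families share more than $q$ dimensions. We show that the following property is preserved: each group $H$ has a greatest element $A$, and every district $A''$ incomparable with $A$ is incomparable with all members of $H$.

Under this property, (i) gives $\mathrm{fa}(H)\subseteq\mathrm{cl}(A)$. For such an $A''$, two uses of (ii) give

$$\mathrm{fa}(H)\cap\mathrm{cl}(A'')\subseteq\mathrm{cl}(A)\cap\mathrm{fa}(A'')\subseteq\mathrm{fa}(A)\cap\mathrm{fa}(A''). \tag{7}$$

So the left side has dimension at most $q$.

Let $H$ be merged with $H'$, whose greatest element is $A'$. Since $\mathrm{fa}(H')\subseteq\mathrm{cl}(A')$, (7) forces $A$ and $A'$ to be comparable. By symmetry, assume $A'\prec A$, so that $A$ is the greatest element of the union.

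Let $A''$ be incomparable with $A$. Transitivity excludes $A''\preceq A'$. The relation $A'\prec A''$ would give $\mathrm{fa}(H')\subseteq\mathrm{cl}(A'')$, contrary to (7). Hence $A''$ is incomparable with $A'$, and so with all members of $H'$. ∎

Condition on a good pilot, and put $\eta_U=p_U-\hat p_U$. A *diagram of order $m$ on $U$* is a function

$$x_U\mapsto\int w(x_U,z)\prod_{i=1}^m\eta_{U_i}(y_i)\,d\lambda(z) \tag{8}$$

with the following ingredients:

- $z$ is a finite list of additional copies of variables;
- $y_i$ selects from $(x_U,z)$ one copy of each variable of $U_i$;
- $w$ is bounded and known from the pilot;
- any two lists $y_i,y_j$ share at most $q$ continuous coordinates.

A diagram is *light* if each $y_i$ contains at most $q$ continuous coordinates of $x_U$. When diagrams are multiplied, their integration variables are kept distinct. In particular, a product of light diagrams on $U$ is a light diagram.

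**Lemma 3.2.** *Let $\beta>q/4$, and take a thin partition of $\mathcal D(W)$. Let $g(x_W)$ be bounded and known from the pilot, with $\hat{\mathbb E}_{\mathrm{fa}(H)}g=0$ for every group $H$. There are an estimator $\hat D$ and a $c>0$ such that, conditionally on a good pilot and uniformly on $\mathcal M$,*

$$\mathbb E(\hat D-\mathbb Eg)^2=O(\|g\|_\infty^2\,n^{-1-c}).$$

*Proof.* Fix an integer $J\ge1/\gamma$. We claim that for every group $H$ of a thin partition of any ancestral set,

$$k_H-\hat k_H=\text{a finite sum of diagrams of positive order on }\mathrm{fa}(H)\ +\ O(\varepsilon^J). \tag{9}$$

Here the remainder is measured in sup norm. The number of diagrams, their orders and their weights are bounded independently of $n$ and $P$.

We use induction on the size of $W'=\mathrm{An}(\mathrm{fa}(H))$. Each district of $W'$ lies in one district of the original ancestral set. The given partition therefore induces a thin partition of $\mathcal D(W')$, and $H$ is one of its groups. By (1),

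$$p_{\mathrm{fa}(H)}=k_H\,\rho,\qquad \rho=\int\prod_{H'\ne H}k_{H'}\,d\lambda(x_{W'\setminus\mathrm{fa}(H)}),$$

where $H'$ runs over the other induced groups. The same identity holds for $\hat p$.

Every childless vertex of $W'$ belongs to a member of $H$. Thus $\mathrm{An}(\mathrm{fa}(H'))\subsetneq W'$, and (9) holds for each $H'$. If there is no other group, then $\rho=1$, which starts the induction.

Substitute these expansions into $\rho$. Factors coming from different groups $H',H''$ share only variables of $\mathrm{fa}(H')\cap\mathrm{fa}(H'')$. A factor from $H'$ uses only those free variables that lie in $\mathrm{fa}(H')\cap\mathrm{fa}(H)$. By thinness, $\rho-\hat\rho$ is therefore a sum of light diagrams of positive order, up to $O(\varepsilon^J)$. In particular, it is $O(\varepsilon)$.

Both $\rho$ and $\hat\rho$ are bounded away from zero, so

$$k_H=\big(\hat p_{\mathrm{fa}(H)}+\eta_{\mathrm{fa}(H)}\big)\sum_{j=0}^{J-1}\frac{(\hat\rho-\rho)^j}{\hat\rho^{\,j+1}}+O(\varepsilon^J).$$

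The powers expand into light diagrams, and a light diagram multiplied by $\eta_{\mathrm{fa}(H)}$ is still a diagram. The term of order zero is $\hat k_H$. This proves (9).

Now put $\delta_H=(k_H-\hat k_H)/\hat k_H$. Then

$$\mathbb Eg=\hat{\mathbb E}\Big[g\prod_H(1+\delta_H)\Big].$$

By the assumption on $g$, the terms with at most one factor $\delta_H$ vanish. By (9) and thinness, the remaining terms form a finite sum of diagrams on the empty set, up to $O(\|g\|_\infty/n)$. These diagrams have order at least two and weights $O(\|g\|_\infty)$. Estimate each of them by Lemma B.1, and let $\hat D$ be the sum. ∎

#### 3.1.2. When an overlap is large

Call a function of $x_{\mathrm{fa}(A)}$ *$A$-centered* if it integrates to zero in each $x_w$, $w\in A$. By Lemma A.1, the positive Markov densities are the positive functions $\Phi(\xi)$. Here $\xi$ has one $A$-centered entry $\xi_A$ for every connected $A$, and $\Phi$ is a polynomial that is affine in each entry. On a DAG, $\xi_v=k_v-1$ and $\Phi(\xi)=\prod_v(1+\xi_v)$.

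The next lemma shows that oscillations in two regressions can imitate a perturbation that leaves the model.

**Lemma 3.3.** *Let $A,A'$ be connected sets with $A'\cap\mathrm{fa}(A)=\emptyset$. Put $S=\mathrm{fa}(A)\cap\mathrm{fa}(A')$, and assume $d(S)\ge4\beta$. Let $F$ be $A$-centered and $F'$ be $A'$-centered, both being products of smooth functions of single variables $x_w$. Define*

$$g=FF'\,\partial_A\partial_{A'}\Phi(\xi)/p.$$

*Suppose that $\mathbb E[\psi(g-\Pi g)]\ne0$ on a dense subset of an open set $\mathcal U\subseteq\mathcal M$. Then no estimator is efficient on a nonempty open subset of $\mathcal U$. If $d(S)>4\beta$, then every estimator satisfies*

$$\limsup_{n\to\infty} n\mathbb E_P(\hat\theta_n-\theta(P))^2>\sigma^2(P) \tag{10}$$

*for all $P$ in a residual subset of $\mathcal U$.*

*Proof.* Let $\sigma_+^2(P)$ be the squared norm of the projection of $\psi$ onto $\mathcal T+\mathbb Rg$. By Lemma A.2, it is the supremum of $2\mathbb E\psi s-\mathbb Es^2$ over

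$$s=s_0+bg,\qquad s_0=D\Phi(\xi)[\dot\xi]/p,$$

where $b\in\mathbb R$ and $\dot\xi$ is smooth and centered. Hence $\sigma_+^2$ is lower semicontinuous. Since $\sigma^2$ is continuous, the set $\{\sigma_+^2>\sigma^2\}$ is open. It is exactly the set where $\mathbb E[\psi(g-\Pi g)]\ne0$.

We shall prove that, for every neighborhood $\mathcal N$ of any $P\in\mathcal M$,

$$\liminf_{n\to\infty}\,\sup_{P'\in\mathcal N}n\mathbb E_{P'}(\hat\theta_n-\theta(P'))^2\ge\sigma_+^2(P). \tag{11}$$

When $d(S)=4\beta$, we assume for this that the bias is $o(n^{-1/2})$ uniformly on $\mathcal N$. Fix a nonzero $s$ as above, and absorb $b$ into $F$.

*The perturbations.* Move the factors of $F$ belonging to vertices $w\in S$ with $d_w>0$ over to $F'$. This does not change $FF'$. Also, $F'$ remains $A'$-centered, because $S\cap A'=\emptyset$.

Let $d=d(S)$, take a large constant $M$, and put

$$N=\lceil(Mn)^{1/d}\rceil,\qquad a=c_0N^{-\beta},\qquad 0<c_0\le1.$$

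Choose a smooth 1-periodic function $\chi$ that vanishes near the integers, with $|\chi|\le1$ and $\int_0^1\chi=0$. Let $\chi_N(x)$ be the product of $\chi(Nx_i)$ over the $d$ continuous coordinates of $S$.

Divide these coordinates into $N^d$ cubes. For $|t|\le a^2$, attach to the cubes independent pairs of signs $(\omega,\omega')$ with zero means and $\mathbb E\omega\omega'=t/a^2$. Starting from $\xi+t\dot\xi$, add $aF\chi_N\omega$ to entry $A$ and $aF'\chi_N\omega'$ to entry $A'$. Let $p_{t,\omega}$ be the resulting value of $\Phi$.

Both additions are centered. For $w\in A\cap S$ with $d_w>0$, this follows from $\int\chi=0$. For the other vertices it follows from the centering of $F$ and $F'$. The additions are smooth, with Hölder norms $O(c_0)$. Thus, for small $c_0$ and large $n$, every $p_{t,\omega}$ lies in $\mathcal N$.

Averaging over the signs gives the density

$$\bar p_t=\Phi(\xi+t\dot\xi)+tFF'\chi_N^2\,\partial_A\partial_{A'}\Phi(\xi+t\dot\xi).$$

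Its score at zero is $s_n=s_0+\chi_N^2g$. Its Fisher information and the derivative of $\theta_t=\theta(\bar P_t)$ satisfy, uniformly in $t$,

$$\mathcal I_1(t)=\mathbb Es_n^2+o(1),\qquad \theta_t'=\mathbb E\psi s_n+o(1).$$

The values of $p_{t,\omega}$ in different cubes are independent and have variance $O(a^2)$. Hence the integral of a bounded function against $p_{t,\omega}$ has variance $O(a^2N^{-d})$. Applying this to the numerator and denominator of $\theta$ yields

$$\mathbb E_\omega(\theta(P_{t,\omega})-\theta_t)^2=o(1/n). \tag{12}$$

*The information in the mixture.* Put $Q_t(x^{(1)},\dots,x^{(r)})=\mathbb E_\omega\prod_{i\le r}p_{t,\omega}(x^{(i)})$. We can write

$$p_{t,\omega}=u_0+a\omega u_1+a\omega'u_2+a^2\omega\omega'u_3,$$

where the $u_i$ are polynomials in $t$ of bounded degree with bounded coefficients. Expand the product into $4^r$ terms. In each term the expected sign is either zero or $(t/a^2)^j$ for some $j\ge0$, and in the latter case the term contains $a$ to a power at least $2j$.

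So $Q_t$ is a polynomial in $t$ of degree $O(r)$, whose absolute coefficients sum to $e^{O(r)}$. As $Q_t\ge L^{-r}$, it follows that

$$|\partial_t^2\log Q_t|\le c_1^{\,r},$$

with $c_1\ge1$ independent of $n$, $M$ and $\chi$.

The mixture density of the whole sample is the product of these functions over the occupied cubes. The cube of a given observation contains exactly $r$ observations with probability at most $(nL/N^d)^{r-1}\le(L/M)^{r-1}$. The Fisher information of the sample is $\mathcal I_n(t)=-\mathbb E\,\partial_t^2\log Q_t$. Comparing it with $n\mathcal I_1(t)$ cube by cube, we get for large $M$

$$|\mathcal I_n(t)/n-\mathcal I_1(t)|\le2\sum_{r\ge2}c_1^{\,r}(L/M)^{r-1}=O(1/M).$$

*The risk.* If $d>4\beta$, give $t$ the prior density $a^{-2}\cos^2(\pi t/(2a^2))$. Its information is $\pi^2/a^4=o(n)$. The van Trees inequality [18] says that the Bayes quadratic risk for $\theta_t$ is at least $(\mathbb E\theta_t')^2/(\mathbb E\mathcal I_n(t)+\pi^2/a^4)$. Together with (12), this gives

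$$\sup_{P'\in\mathcal N}n\mathbb E_{P'}(\hat\theta_n-\theta(P'))^2\ge\frac{(\mathbb E\psi s_n)^2}{\mathbb Es_n^2+O(1/M)}-o(1). \tag{13}$$

If $d=4\beta$, then $a^2$ has exact order $n^{-1/2}$. By the bias assumption and (12), the bias for $\theta_t$ under the mixture is uniformly $o(n^{-1/2})$. By the mean value theorem, its derivative is $o(1)$ at some $t\in(-a^2,a^2)$. The Cramér–Rao inequality at this $t$ again gives (13).

Let $M\to\infty$ and $\int_0^1\chi^2\to1$. The latter makes $\mathbb E(s_n-s)^2$ small uniformly in $n$. Taking the supremum over $s$ proves (11).

*The conclusions.* Every nonempty open subset of $\mathcal U$ contains a point with $\sigma_+^2>\sigma^2$. In a small neighborhood of that point, (11) and the continuity of $\sigma^2$ contradict (3).

Let $d>4\beta$. For rational $c$ and integer $n_0$, consider the set of $P$ at which $n$ times the risk is at most $c$ for all $n\ge n_0$. It is closed, by Fatou's lemma. By (11), its intersection with the open set $\{\sigma_+^2>c\}$ has empty interior, and is therefore nowhere dense. Outside these countably many sets, the left side of (10) is at least $\sigma_+^2(P)$. This exceeds $\sigma^2(P)$ on a dense open subset of $\mathcal U$. ∎

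### 3.2. Efficiency along a DAG

We use three standard facts. Two sets are d-separated by a third exactly when it separates them in the moral graph of the ancestral set of all three [19]. D-separation implies conditional independence [19]. Finally, every DAG carries a positive law on binary variables whose only conditional independences are its d-separations [20].

**Theorem 3.1.** *In the setting of Section 2, let $G$ be a DAG and $q=q(G,R)$.*

*(a) If $\beta>q/4$, then for all $B$ and $\varphi$ the estimator of Section 2.1 is efficient on $\mathcal M$.*

*(b) If $\beta\le q/4$, there are $B$ and $\varphi$ for which no estimator is efficient on any nonempty open subset of $\mathcal M$. If $\beta<q/4$, then for these $B$ and $\varphi$ every estimator satisfies (10) on a residual subset of $\mathcal M$.*

*Proof.* (a) For $v\in\mathrm{An}(R)$, let $K(v)$ consist of the vertices of $\mathrm{An}(R)\setminus\mathrm{pa}(v)$ that $\mathrm{pa}(v)$ separates from $R$ in the moral graph. Put $\mathrm{cl}(v)=\mathrm{fa}(v)\cup K(v)$. Then $u\prec v$ means $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)\cup K(v)$.

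Every vertex of $\mathrm{An}(R)$ has a directed path to $R$. Consequently, the vertices of $K(v)$, and all $u\prec v$, are proper ancestors of $v$.

If $u\prec v$, every path from $K(u)$ to $R$ meets $\mathrm{pa}(u)$, and hence meets $\mathrm{pa}(v)$. So $\mathrm{cl}(u)\subseteq\mathrm{pa}(v)\cup K(v)$. This shows that $\prec$ is a strict partial order satisfying condition (i) of Lemma 3.1.

A family is complete in the moral graph. Thus, if $\mathrm{fa}(u)$ meets $K(v)$, then $u\prec v$. Together with (6), this gives condition (ii).

Apply Lemma 3.1 to $W_v$. The vertex $v$ is childless there, so it is the greatest element of its group. The family of this group lies in $\mathrm{cl}(v)$, and those of the other groups lie in $W_v\setminus\{v\}$.

Under every Markov law, $X_{K(v)}$ is independent of $(X_R,X_v)$ given $X_{\mathrm{pa}(v)}$. Also, $X_v$ is independent of $X_{W_v\setminus\{v\}}$ given $X_{\mathrm{pa}(v)}$. For a function $h$ of $X_R$, we therefore have

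$$\mathbb E_{\mathrm{cl}(v)}\Gamma_{W_v,v}h=\big(\mathbb E_{\mathrm{cl}(v)}-\mathbb E_{\mathrm{cl}(v)\setminus\{v\}}-\mathbb E_{\mathrm{fa}(v)}+\mathbb E_{\mathrm{pa}(v)}\big)h=0.$$

Moreover, $\mathbb E_{W_v\setminus\{v\}}\Gamma_{W_v,v}h=0$. Both identities hold under $\hat p$, so Lemma 3.2 applies to each summand of $\hat{\mathcal G}h$.

Conditional expectations are ratios of integrals with denominators bounded away from zero. Hence $\|\hat{\mathcal G}h-\mathcal Gh\|_\infty=O(\varepsilon)$ for a good pilot. It follows that

$$\hat\mu(h)-\mathbb Eh=(\mathbb P_n-\mathbb E)(h-\mathcal Gh)+r_n, \tag{14}$$

where $r_n$ has conditional second moment $o(1/n)$, uniformly. By (5), the leading term is $\mathbb P_n\Pi h$, and its fourth moment is $O(n^{-2})$.

The clipped ratio is bounded and Lipschitz, and it is smooth near the true values. The pilot fails with probability $O(n^{-2})$. Taylor's formula now gives

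$$\hat\theta_n-\theta=\mathbb P_n\Pi\psi+r_n',\qquad \sup_{P\in\mathcal M}\mathbb E(r_n')^2=o(1/n).$$

This implies (3).

(b) Choose $u>v$ attaining (6), and use Lemma 3.3 with $A=\{u\}$ and $A'=\{v\}$. Then $g=b_ub_v$, where $b_u=F/k_u$ and $b_v=F'/k_v$. This function is orthogonal to the scores of all $k_w$ with $w\ne v$, so $\Pi g=b_v\,\mathbb E_{\mathrm{pa}(v)}b_u$. We study

$$\Xi=\mathbb E[h(g-\Pi g)]=\mathbb E\big[h(X_R)\,b_v\,(b_u-\mathbb E_{\mathrm{pa}(v)}b_u)\big].$$

We first make $\Xi$ nonzero for one positive law and some bounded $F,F',h$, with $F,F'$ centered.

*A connected vertex.* Let $W_0$ be the ancestral set obtained from $\mathrm{An}(R)$ by deleting $v$ and its descendants. Let $Z\subseteq W_0$ consist of the vertices that lie in $R$, or that have a child in $\mathrm{An}(R)$ which is a proper descendant of $v$. Following directed paths to $R$ shows that $W_0=\mathrm{An}(Z\cup\mathrm{pa}(v))$.

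Since $u\not\prec v$, some moral path leads from $\mathrm{fa}(u)\subseteq W_0$ to $R$ and avoids $\mathrm{pa}(v)$. A vertex of $W_0\setminus(Z\cup\mathrm{pa}(v))$ is not in $R$, and all its children in $\mathrm{An}(R)$ lie in $W_0$. The path therefore reaches $Z$, and until then it stays in the moral graph of $W_0$.

Add to the DAG on $W_0$ a new root $o$ whose only child is $u$. In the moral graph, $o$ is adjacent to all of $\mathrm{fa}(u)$. So $o$ is d-connected to some $z\in Z\setminus\mathrm{pa}(v)$ given $\mathrm{pa}(v)$.

*A binary law.* Split each sample space into two sets of positive measure, indicated by $s_w=\pm1$, and use densities that depend only on these signs. There is a positive Markov law on $W_0\cup\{o\}$ for which $s_o$ and $s_z$ are dependent given some value $s_{\mathrm{pa}(v)}=y$.

The two values of $s_o$ give two choices of $k_u$ with different values of $\mathbb E[s_z\mid y]$. Let $F$ be their difference. Along the segment between them, the derivative of $\mathbb E[s_z\mid y]$ is $\mathrm{Cov}(b_u,s_z\mid y)$. Fix a point of the segment where it is nonzero.

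Let $s_v$ be a fair sign independent of its parents, and take $b_v=s_v\mathbb 1\{s_{\mathrm{pa}(v)}=y\}$. Choose a directed path from $v$ to some $r\in R$. If $z\notin R$, let it pass through a child $w$ of $z$.

Give each sign after $s_v$ on the path a conditional mean equal to half of the preceding sign. If $z\notin R$, multiply the conditional mean at $w$ by $s_z$. All other conditional densities are arbitrary and positive. Take $h=s_rs_z$ if $z\in R$, and $h=s_r$ otherwise. If the path has length $j$, then $\mathbb E[h\mid X_{W_0},X_v]=2^{-j}s_vs_z$. Thus

$$\Xi=2^{-j}\,P(s_{\mathrm{pa}(v)}=y)\,\mathrm{Cov}(b_u,s_z\mid y)\ne0.$$

*A dense set of laws.* The quantity $\Xi$ is trilinear in $(F,F',h)$ and separately $L^2$-continuous. We may therefore replace $F,F'$ by smooth centered products, and $h$ by some $\mathbb 1_B\varphi$, keeping $\Xi\ne0$. By dominated convergence, we may also replace the conditional densities by smooth positive ones, denoted by $k_w^*$. Fix these choices.

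Given $P\in\mathcal M$, let $P_t$ have the conditional densities $(1-t)k_w+tk_w^*$. Then $\Xi(P_t)$ is an integral of rational functions of $t$ with bounded coefficients, whose denominators are uniformly positive on $[0,1]$. It is therefore real analytic on $[0,1]$. As it is nonzero at $t=1$, it is nonzero for all small $t>0$. Since $P_t\to P$ in Hölder norm, $\Xi\ne0$ on a dense subset of $\mathcal M$.

Finally, $\mathbb 1_B-\mathbb E\mathbb 1_B\in\mathcal T$, because the law of the context is unrestricted. Hence $\mathbb E[\psi(g-\Pi g)]=\Xi/\mathbb E\mathbb 1_B$, and Lemma 3.3 applies with $\mathcal U=\mathcal M$. ∎

### 3.3. Efficiency along a regression graph

**Theorem 3.2.** *In the setting of Section 2, let $G$ be a regression graph, let $Y=V\setminus C$, and put $q=q(G)$.*

*(a) If $\beta>q/4$, then for all $B$ and $\varphi$ the estimator of Section 2.2 is efficient on $\mathcal M$.*

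*(b) If $\beta\le q/4$, then for every $P\in\mathcal M$ there are $B$, $\varphi$ and a neighborhood $\mathcal U$ of $P$ such that no estimator is efficient on a nonempty open subset of $\mathcal U$. If $\beta<q/4$, every estimator also satisfies (10) on a residual subset of $\mathcal U$.*

*Proof.* (a) Apply Lemma 3.1 with $\mathrm{cl}=\mathrm{fa}$, ordering the districts of $W$ by strict inclusion of their families. Different districts have different families, because $A$ is the part of $\mathrm{fa}(A)$ in its lowest chain component.

A childless district $A$ is maximal. So the family of its group is $\mathrm{fa}(A)$, and the families of the other groups lie in $W\setminus A$. Lemma 3.2 thus applies to $\hat\Gamma_{W,A}f$ for every bounded $f$ known from the pilot.

We have $\mathcal Gh=\bar\Gamma\sum_{j<j_n}\Lambda^jh$, and $\Lambda$ has norm at most 5 on bounded functions. Consequently, the bounds in the proof of (14) and in the subsequent Taylor expansion grow only by powers of $\log n$. These are absorbed by the polynomial decay of the remainders. Therefore

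$$\hat\theta_n-\theta=\mathbb P_n\Lambda^{j_n}\psi+r_n',\qquad \sup_{P\in\mathcal M}\mathbb E(r_n')^2=o(1/n).$$

The function $\Lambda^{j_n}\psi$ has mean zero. By Lemma A.2, its variance tends to $\sigma^2(P)$ uniformly. This gives (3).

(b) Let $A,A'$ attain $q(G)$, named so that the chain component of $A'$ does not have a higher index than that of $A$. Both are districts of $W=\mathrm{An}(A\cup A')$. Moreover, $A'$ is childless in $W$, and $A'\cap\mathrm{fa}(A)=\emptyset$.

Let $F$ and $F'$ be products of nonzero smooth mean-zero functions, one for each variable of the respective family. Differentiating (15) twice gives $\mathbb E_Wg=FF'/(k_Ak_{A'})$. Hence

$$\Gamma_{W,A'}g=\Big(\frac F{k_A}-\mathbb E_{\mathrm{pa}(A')}\frac F{k_A}\Big)\frac{F'}{k_{A'}}.$$

This is nonzero, since $F/k_A$ changes sign along a variable of $\mathrm{fa}(A)\setminus\mathrm{fa}(A')$. By Lemma A.2, $g-\Pi g\ne0$.

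The functions $\mathbb 1_B\varphi$ span a dense subspace of $L^2(P)$, and $g-\Pi g$ is orthogonal to every $\mathbb 1_B$. So $\mathbb E[\psi(g-\Pi g)]\ne0$ for some $B$ and $\varphi$. As noted in the proof of Lemma 3.3, this condition defines an open set $\mathcal U$. Apply that lemma. ∎

## 4. Application

*Parallel mediators.* Let a categorical context point to each of $m$ mediators, all of which point to the target, with no further arrows. Two mediator families share only the context. The family of a mediator shares only that mediator with the family of the target, and neither vertex screens off the other. Thus $q$ is the largest dimension of a single mediator. For scalar mediators the threshold is $1/4$, although the last regression has $m$ regressors.

*Dependence on the targets.* Consider $X_3\to X_2\to X_1\leftarrow X_4$, with categorical context $X_4$. If $X_1$ is the only target, then $3\prec2\prec1$ and $q=0$. Every $\beta>0$ suffices, whatever the dimensions of $X_2$ and $X_3$. If $X_3$ is also a target, then $q=d_2$.

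*The graph of the generated example of [2].* Four scalar context variables act on the target through three scalar responses, which have one, two and one context parents, respectively. With the context unrestricted, $q=2$. Within our model class, the threshold for this graph is $1/2$.

*A forbidden quadruple.* Join four responses by a dashed path, and give each the whole context as its parent set. This graph is not Markov equivalent to a DAG [1]. Here $q(G)=d(C)$, so with a categorical context the bound is attainable at every positive smoothness.

## 5. Discussion

A graph can deliver its full reduction of variance even when its individual regressions can only be estimated very slowly. The obstruction comes from pairs of regressions that oscillate together in their shared variables. The theorems show that interactions among three or more regressions never raise the threshold.

The results concern fixed context cells and one Hölder exponent for the joint density. Below the threshold we prove a strict loss, but we do not determine the best attainable variance. For regression graphs with only some responses as targets, $\beta>q(G)/4$ is sufficient, but we do not claim that it is necessary. The estimator uses $G$, $\beta$ and $L$, and its correction can have high order. We make no claim about its finite-sample performance.

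## Appendix A. Background material on the tangent space

The parametrization below is a continuous version of the Möbius parametrization of [16]. Lemma A.2 is in the spirit of [6, 7]. We include the proofs in the form needed here.

Let $I_w$ denote integration over $x_w$. For a collection of $A$-centered functions $\xi_A$, define

$$\xi^U=\prod_{A\in\mathcal D(U)}\xi_A,\qquad \xi^\emptyset=1,\qquad \Phi(\xi)=\sum_{U\subseteq V}\xi^U.$$

**Lemma A.1.** *A continuous positive function $p$ is a Markov density if and only if $p=\Phi(\xi)$ for some continuous centered $\xi$. One can take $\xi_A=\prod_{w\in A}(\mathrm{Id}-I_w)k_A$. For ancestral $W$ and connected $A$,*

$$p_W=\sum_{U\subseteq W}\xi^U,\qquad k_A=\sum_{U\subseteq A}\xi^U. \tag{15}$$

*Proof.* Let $w$ be childless in an ancestral set $W$, and let $U\subseteq W$. Then $\xi^U$ is free of $x_w$ if $w\notin U$, and $I_w\xi^U=0$ if $w\in U$. Integrating out the unwanted vertices in increasing order of their labels gives the first formula. The case $W=\emptyset$ gives total mass one.

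This sum factorizes over the districts of $W$. For $W=\mathrm{An}(A)$, division by $p_{W\setminus A}$ identifies the factor of $A$ as $k_A$. This proves (15) and (1).

Conversely, let $p$ be Markov. For $U\subseteq C_j$, the conditional density of $X_U$ given the higher components is $\prod_{A\in\mathcal D(U)}k_A$. Apply

$$\mathrm{Id}=\sum_{U\subseteq C_j}\ \prod_{w\in U}(\mathrm{Id}-I_w)\prod_{w\in C_j\setminus U}I_w$$

to the conditional density of $X_{C_j}$. The result is $\sum_{U\subseteq C_j}\xi^U$. Multiplying over $j$ gives $p=\Phi(\xi)$. ∎

**Lemma A.2.** *At every continuous positive Markov density, $\mathcal T$ consists of the mean-zero functions annihilated by all projections (4). The scores $D\Phi(\xi)[\dot\xi]/p$ with smooth centered $\dot\xi$ are dense in $\mathcal T$. Moreover, $\sigma^2$ is continuous in sup norm, and $\mathbb E(\Lambda^j\psi)^2\to\sigma^2$ uniformly on $\mathcal M$.*

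*Proof.* Differentiating $p_W=p_{W\setminus A}k_A$ shows that every score is annihilated by (4). By approximation, the closure of the stated scores contains $D\Phi(\xi)[\dot\xi]/p$ for all square-integrable centered $\dot\xi$. It remains to write any mean-zero $s$ annihilated by (4) in this form.

Suppose that $\mathbb E_Ws=0$ for all ancestral $W$ with $|W|<j$, as is the case for $j=1$. Take an ancestral $W$ of size $j$, and a district $A$ in its lowest component. Then $\Gamma_{W,A}s=0$ gives $\mathbb E_Ws=\mathbb E_{\mathrm{fa}(A)}s$. This vanishes unless $W=\mathrm{An}(A)$.

In the latter case, $\dot\xi_A=k_A\mathbb E_Ws$ is $A$-centered, since $W\setminus\{w\}$ is ancestral for each $w\in A$. By (15), the corresponding score has the same conditional expectation as $s$ given $X_W$. Its conditional expectation given any other ancestral set of size at most $j$ is zero, because such a set does not contain $A$. Subtracting these scores from $s$ advances the induction. After $j=|V|$, the remainder is zero.

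The operator $\Lambda$ is self-adjoint with spectrum in $[0,1]$, and its fixed space is the common kernel of the projections (4). Thus $\mathbb E(\Lambda^j\psi)^2$ decreases to $\sigma^2$. Each term is sup-norm continuous in $p$, so $\sigma^2$ is upper semicontinuous.

It is also lower semicontinuous, being the supremum of $2\mathbb E\psi s-\mathbb Es^2$ over the stated scores. The sup-norm closure of $\mathcal M$ is compact and consists of continuous positive Markov densities. Dini's theorem gives the uniform convergence. ∎

## Appendix B. Estimation of the multilinear terms

**Lemma B.1.** *Let $\beta>q/4$, and let $D$ be a diagram (8) on the empty set, of order $m\ge2$. Conditionally on a good pilot, $D$ has an estimator with mean-square error $O(\|w\|_\infty^2n^{-1-c})$ for some $c>0$, uniformly on $\mathcal M$.*

*Proof.* We may assume $\|w\|_\infty\le1$. Let $T_j$ be the $L^2(\lambda)$ projection onto the functions of $x_U$ that are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $2^{-j}$, for each value of the discrete coordinates. Put $\Delta_0=T_0$ and $\Delta_j=T_j-T_{j-1}$. Taylor's formula and rescaling give

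$$\|\Delta_j\eta_U\|_\infty=O(\min\{\varepsilon,2^{-j\beta}\}).$$

The kernel $\Delta_j(y,y')$ is $O(2^{jd(U)})$, and it vanishes unless $y,y'$ lie in the same dyadic cube of side $\min\{1,2^{1-j}\}$.

Split the remaining observations into $m$ nearly equal parts. Let $\hat\eta_{i,j}(y)$ be the average of $\Delta_j(y,X_{U_i})$ over part $i$, minus $\Delta_j\hat p_{U_i}(y)$. The errors $e_{i,j}=\hat\eta_{i,j}-\Delta_j\eta_{U_i}$ have mean zero and are independent for different $i$. The covariance of $e_{i,j}(y)$ and $e_{i,j}(y')$ is $O(n^{-1}2^{jd(U_i)})$, and it vanishes unless $y,y'$ lie in the same such cube.

Since $\beta>q/4$, we can choose $\tau$ with $\beta\tau>1/2$ and $q\tau<2$. Define

$$\hat D=\sum_{j_1+\dots+j_m\le\tau\log_2n}\int w\prod_{i=1}^m\hat\eta_{i,j_i}(y_i)\,d\lambda.$$

Its bias is $O(n^{-\beta\tau}\log^mn)$.

Its random part is a sum of $O(\log^mn)$ terms. Each is determined by $(j_1,\dots,j_m)$ and a nonempty set $I\subseteq\{1,\dots,m\}$, and has the form

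$$\int w\prod_{i\in I}e_{i,j_i}(y_i)\prod_{i\notin I}\Delta_{j_i}\eta_{U_i}(y_i)\,d\lambda.$$

For a continuous integration coordinate $x$, let $I(x)$ be the set of $i\in I$ for which $y_i$ contains $x$. Write the second moment of the term as a double integral. The covariances confine the two copies of $x$ to a set of measure $O(2^{-\max_{i\in I(x)}j_i})$. The second moment is therefore

$$O\big(\varepsilon^{2(m-|I|)}\,n^{-|I|}\,2^{\kappa}\big),\qquad \kappa=\sum_x\Big(\sum_{i\in I(x)}j_i-\max_{i\in I(x)}j_i\Big).$$

The contribution of $x$ to $\kappa$ is at most the sum of $\min(j_i,j_{i'})$ over the pairs in $I(x)$. Each pair shares at most $q$ coordinates, so

$$\kappa\le q\sum_{\{i,i'\}\subseteq I}\frac{j_i+j_{i'}}2=\frac q2(|I|-1)\sum_{i\in I}j_i\le(|I|-1)\frac{q\tau}2\log_2n.$$

Thus the second moment is

$$O\big(n^{-1}\,\varepsilon^{2(m-|I|)}\,n^{-(|I|-1)(1-q\tau/2)}\big).$$

As $m\ge2$, at least one of $m-|I|$ and $|I|-1$ is positive. Summing the terms and adding the squared bias proves the lemma. ∎
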